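\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf The Price of Achieving Counterfactual Fairness by Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preprocessing is an attractive route to counterfactual fairness because its guarantee covers whatever learner is later trained on the data. Existing procedures give this guarantee when the observed attributes determine their own counterfactuals, which typically fails for discrete, censored or noisy attributes. In this paper, we allow arbitrary structural equations and determine what preprocessing can achieve. We require every downstream predictor to be $\eps$-fair, and ask how much accuracy must be lost, on the worst task, relative to the best $\delta$-fair predictor built for that task. With two sensitive groups the minimax loss is of order $\min\{1,\delta/\eps\}$, and we find it exactly when fairness is required for every individual. With $m\ge3$ groups the same requirement costs almost as much as discarding the data, however small $\delta>0$ is. If unfairness is instead averaged over individuals in $L^q$, the loss is of order $\min\{1,m\delta/\eps^{\max(q,2)}\}$. All the upper bounds come from one procedure, a randomly stopped walk through counterfactuals of counterfactuals. The lower bounds apply to every randomized procedure.
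\end{abstract}

\section{Introduction}

Predictive models now take part in lending, hiring and admission, and they can reproduce the discrimination recorded in their training data. Counterfactual Fairness (CF) addresses this at the level of the individual: a person's chance of a favorable decision should be what it would have been in another sensitive group \citep{kusner2017}.

One way to enforce CF is to constrain each model during training. Another is to transform the data once and let anyone train anything on the result. \citet{chen2022} take the second route with their FLAP algorithm. Their transformations do not use the labels, so one release serves all tasks, and the guarantee does not depend on the learner. The party holding the data therefore need not trust or audit the parties using them.

This guarantee rests on invertibility, by which we mean that a person's observed attributes determine what the attributes would have been in every other group. Much of the later theory relies on similar conditions. \citet{zhou2024} find the optimal CF predictor in invertible models, \citet{zhang2026} extend quantile matching to sequential decisions, and \citet{lince2026} obtain finite-sample rates when a latent ability can be recovered from the data. Methods based on a posterior draw of the exogenous variables \citep{kusner2017,zuo2023} are fair when the draw is held fixed across worlds. A deployed system, however, draws from the record it is given, and without invertibility this makes a difference.

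Invertibility generally fails for counts, categories and capped scores. \citet{chen2022} leave mixtures of continuous and discrete variables open, and suggest that purely discrete variables are covered after reparameterization. Example~\ref{ex:1} below shows that even one binary attribute is not. In such models exact CF can force a constant decision \citep{nilforoshan2022}, so the useful target is approximate CF \citep{russell2017,wu2019}.

It is not clear that preprocessing can meet this target. A release that supports many nearly fair predictors also supports their combinations, and combinations of fair predictors can be unfair \citep{dwork2019}. The accuracy lost by imposing fairness on a representation is what \citet{mcnamara2017} call the cost of mistrust. For observational criteria, this cost can vanish when the task is known in advance \citep{agarwal2022}, while there are obstacles to serving several tasks \citep{lechner2021}. For approximate CF in non-invertible models we know of no previous upper or lower bound.

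\subsection{Contributions}

We determine this cost, which we call the price of preprocessing, with no condition on the structural equations. Let $m$ be the number of groups, $\eps$ the unfairness permitted to any downstream predictor, and $\delta$ the unfairness of the task-specific benchmark. Table~\ref{tab:main} summarizes the results.

\begin{table}[!htbp]
\centering
\caption{The minimax price of preprocessing for $0<\delta\le1/2$ and $0<\eps\le1/32$. Here $V\sim\mathrm{Uniform}(0,1)$, and implied constants depend only on $q$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|cc}
\hline
Unfairness & $m=2$ & $m\ge3$\\\hline
$L^q$ average, $q<\infty$ & $\asymp\min\{1,\delta/\eps\}$ & $\asymp\min\{1,m\delta/\eps^{\max(q,2)}\}$\\
worst individual & $\frac12\{1-\E(1-2\delta)^{\lfloor V/\eps\rfloor}\}$ & $\frac12\big(1-\frac{m-1}{m-2}\eps\big)+O(\sqrt\delta)$\\\hline
\end{tabular}
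\end{table}

For two groups, the promise of FLAP extends in approximate form to attributes of every type and dimension. For three or more groups it extends only on average. For example, take the worst-individual criterion with $\eps=0.1$ and $\delta=0.001$. The price is about $0.0045$ in error rate for two groups and at least $0.4$ for three. The second case is common in practice, since crossing two binary sensitive attributes already gives four groups.

The upper bounds come from a single algorithm, the counterfactual walk. Its first step is the mixing of factual and counterfactual records used by \citet{zhou2024}, and its analysis uses the telescoping identity behind the mean ergodic theorem. Most of the work lies in showing that nothing does better. For this we use Grothendieck's inequality and the noise sensitivity of parities on the cube \citep{odonnell2014}. The product construction that gives the dependence on $m$ is in the spirit of \citet{enflo1969}.

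\section{Causal Model and Approximate Fairness}

We use the structural causal model of \citet{chen2022}. The sensitive attribute $S$ takes each value in $\{0,\dots,m-1\}$ with positive probability, where $m\ge2$, and is independent of an exogenous variable $U$. The other attributes are $A=f_A(S,U)$, where $f_A$ is any measurable map into a standard Borel space. Put $A_s=f_A(s,U)$ and $X_s=(s,A_s)$. We call $X_s$ the \emph{record} that the individual would have in group $s$. The observed record is $X=X_S$, and $\mathcal X$ is the space of records.

A \emph{rule} is a measurable function $p:\mathcal X\to[0,1]$, giving the probability of the decision $\hat Y=1$. It is counterfactually fair if $\E\{p(X_r)\mid X_s\}=p(X_s)$ almost surely for all $r,s$.

\begin{definition}[Unfairness]
For $1\le q\le\infty$, let
\[
\Delta_q(p)=\max_{r,s}\big\|\E\{p(X_r)\mid X_s\}-p(X_s)\big\|_{L^q}.
\]
\end{definition}

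In invertible models, $\Delta_1$ is the population version of the CF-metric of \citet{chen2022}. Like their CF-bound, $\Delta_\infty$ is a maximum over individuals, and a bound on it is the relaxation of CF used by \citet{wu2019}. We write $\bar q=\max(q,2)$.

For $x=(s,a)$, let $K_r(x,\cdot)$ be the conditional law of $X_r$ given $X_s=x$. Define the \emph{counterfactual kernel} and the balanced distribution of records by
\[
K(x,\cdot)=\frac1{m-1}\sum_{r\ne s}K_r(x,\cdot),\qquad \mu=\frac1m\sum_s\mathrm{Law}(X_s).
\]
Kernels act on functions by integration. We have
\begin{equation}\label{eq:sym}
\int g\,Kh\,d\mu=\frac1{m(m-1)}\sum_{r\ne s}\E\{g(X_s)h(X_r)\}.
\end{equation}
Hence $K$ preserves $\mu$ and is a self-adjoint contraction of $L^2(\mu)$.

\begin{lemma}\label{lem:energy}
For every rule $g$ and all $r,s$,
\[
\E\{g(X_r)-g(X_s)\}^2\le(m-1)\int|g-Kg|\,d\mu.
\]
\end{lemma}

\begin{proof}
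Let $\bar g=m^{-1}\sum_sg(X_s)$. Expanding \eqref{eq:sym} gives
\begin{equation}\label{eq:energy}
(m-1)\int g\,(g-Kg)\,d\mu=\sum_{t}\E\{g(X_t)-\bar g\}^2\ge\tfrac12\E\{g(X_r)-g(X_s)\}^2.
\end{equation}
Since $\int(g-Kg)\,d\mu=0$, the first factor $g$ on the left can be replaced by $g-1/2$, which is at most $1/2$ in absolute value.
\end{proof}

The lemma settles the exact case, which we record as background. The statistic below is the common part of $X_0,\dots,X_{m-1}$ in the sense of \citet{gacs1973}. \citet{nilforoshan2022} give a related Markov chain argument.

\begin{proposition}\label{prop:exact}
There is a statistic $\mathcal C$ on $\mathcal X$ such that a rule is counterfactually fair if and only if it equals a function of $\mathcal C$ $\mu$-almost everywhere.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:energy}, $p$ is fair exactly when $p(X_0)=\dots=p(X_{m-1})$ almost surely. Choose an $L^1(\mu)$-dense sequence among the fair indicator functions, and let $\mathcal C$ list their values. Every function of $\mathcal C$ is fair. Conversely, the indicator of each set $\{p>t\}$ of a fair rule is fair. It is thus an $L^1$ limit of coordinates of $\mathcal C$, and so is a function of $\mathcal C$ almost everywhere.
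\end{proof}

In an invertible model $\mathcal C$ retains the whole list of potential records. Otherwise it may retain nothing, as in our running example.

\begin{example}\label{ex:1}
A lender records whether an applicant has a credit history. There are two equally large groups, $U\sim\mathrm{Uniform}(0,1)$, and for a small $\lambda>0$,
\[
A_0=\mathbf 1\{U>1/2+\lambda\},\qquad A_1=\mathbf 1\{U>1/2-\lambda\}.
\]
\end{example}

Here a fair rule must satisfy $p(1,0)=p(0,0)=p(1,1)=p(0,1)$, so it is constant. Yet the informative rule $p(s,a)=a$ has $\Delta_\infty(p)\le4\lambda$.

The marginal distribution mapping of FLAP sends the record $(1,0)$ to $0$. It sends $(0,0)$, which is the only possible counterfactual of $(1,0)$, to $1/2$. A learner that separates these two values has $\Delta_\infty=1$.

Releasing a posterior draw of $U$ does not solve the problem. Take $d$ independent copies of the attribute. For the all-zero record of group 1, every coordinate of the draw is below $1/2-\lambda$. For its counterfactual record, this event has probability $\{(1-2\lambda)/(1+2\lambda)\}^d$, which tends to zero.

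\section{Preprocessing and Learning}

A \emph{preprocessing procedure} is a Markov kernel $W$ from $\mathcal X$ to an arbitrary measurable space $\mathcal Z$. It replaces a record $x$ by $Z\sim W(x,\cdot)$, using randomness independent of the individual. A \emph{learner} is any measurable $f:\mathcal Z\to[0,1]$. Together they implement the rule $Wf$.

\begin{definition}[Safe Preprocessing]
A procedure $W$ is $(q,\eps)$-safe if $\Delta_q(Wf)\le\eps$ for every learner $f$.
\end{definition}

A \emph{task} is a function $y(x)=\p(Y=1\mid X=x)$. The risk of a rule is its error rate averaged over the groups,
\[
R_y(p)=\int\{y(1-p)+(1-y)p\}\,d\mu.
\]

\begin{definition}[Price of Preprocessing]
Let
\[
\Pi_{m,q}(\delta,\eps)=\sup_{M}\,\inf_{W}\,\sup_{y}\Big\{\inf_fR_y(Wf)-\inf_{p:\,\Delta_q(p)\le\delta}R_y(p)\Big\},
\]
where $M$ ranges over causal models with $m$ groups, and $W$ over the procedures that are $(q,\eps)$-safe in $M$. We call the expression in braces the regret of $W$ on $y$.
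\end{definition}

The procedure may be tailored to the model but not to the task. The learner and the benchmark may be tailored to both. Taking $f\equiv1/2$ shows that $\Pi_{m,q}\le1/2$, which is the price of discarding the data. Proposition~\ref{prop:exact} shows that $\Pi_{m,q}(0,\eps)=0$. From now on $0<\delta\le1/2$ and $0<\eps\le1$.

\subsection{Counterfactual Walk Algorithm}

Algorithm~\ref{alg:1} draws a counterfactual of the given record, then a counterfactual of that counterfactual, and continues for a random number of steps. Each step infers $U$ afresh from the current record. Only the last record is released. The original group and the number of steps are not.

\begin{algorithm}[!htbp]
\caption{Counterfactual Walk $W_\alpha$}\label{alg:1}
\begin{algorithmic}
\STATE {\bfseries Input:} Record $x$, counterfactual kernel $K$, parameter $\alpha\in(0,1]$
\STATE Draw $V\sim\mathrm{Uniform}(0,1)$ and set $\tau=\lfloor V/\alpha\rfloor$, $Z=x$
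\FOR{$t=1,\dots,\tau$}
\STATE Replace $Z$ by a draw from $K(Z,\cdot)$
\ENDFOR
\STATE {\bfseries Output:} $Z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:walk}
The following hold in every causal model.
\begin{enumerate}
\item For every learner $f$, $\Delta_\infty(W_\alpha f)\le\alpha+(m-2)/(m-1)$.
\item For every learner $f$ and $q<\infty$, $\Delta_q(W_\alpha f)\le\{(m-1)\alpha\}^{1/\bar q}$.
\item For every rule $p$ and group $s$, $\E|W_\alpha p(X_s)-p(X_s)|\le\Delta_1(p)/(2\alpha)$. In particular, the regret of $W_\alpha$ is at most $\delta/(2\alpha)$ on every task and for every $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
The weights $w_t=\p(\tau=t)$ are nonincreasing, with $w_0=\alpha$, and $W_\alpha=\sum_tw_tK^t$. For $g=W_\alpha f$,
\[
g-Kg=w_0f-\sum_{t\ge1}(w_{t-1}-w_t)K^tf.
\]
Both terms on the right take values in $[0,\alpha]$, so
\begin{equation}\label{eq:harmonic}
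|g-Kg|\le\alpha.
\end{equation}
At a record of group $s$, $Kg$ is the average of the $m-1$ numbers $K_rg\in[0,1]$, $r\ne s$. It is therefore within $(m-2)/(m-1)$ of each of them. This proves the first claim.

By Jensen's inequality, Lemma~\ref{lem:energy} and \eqref{eq:harmonic}, $\Delta_2(g)^2\le(m-1)\alpha$. The second claim follows, since $\Delta_q\le\Delta_2$ for $q\le2$ and $\Delta_q^q\le\Delta_2^2$ for $q>2$.

For the third, let $\|h\|_*=\max_s\E|h(X_s)|$. Then $\|Kh\|_*\le\|h\|_*$ and $\|Kp-p\|_*\le\Delta_1(p)$. Hence $\|K^tp-p\|_*\le t\Delta_1(p)$. Average over $t=\tau$ and use $\E\tau\le1/(2\alpha)$. The regret bound follows by taking $f=p$, since $|R_y(p')-R_y(p)|\le\int|p'-p|\,d\mu$ and $\Delta_1\le\Delta_q$.
\end{proof}

The intuition is that, with two groups, the walk started in the counterfactual world is the factual walk one step later. A random stopping time hides this delay. A nearly fair rule is nearly a martingale along the walk, so its mean is preserved even when the record changes a great deal.

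Part 3 uses $p$ itself as the learner. Thus unconstrained risk minimization over any class $\mathcal H$ on the processed data has population risk at most $\inf_{p\in\mathcal H}\{R_y(p)+\Delta_1(p)/(2\alpha)\}$. No larger class is needed. Since part 3 holds within each group, this remains true for any weighting of the groups.

In a monotone model with independent ranks, a step of the walk is the randomized quantile mapping of \citet{johndrow2019} and \citet{plecko2020}. Each rank is drawn uniformly from the interval compatible with the current record, and is then passed through the other group's quantile function. This covers discrete and mixed attributes.

The kernel may also be estimated. Suppose the walk uses $\hat K$, which is within total variation distance $\zeta$ of $K$ at every record. Then \eqref{eq:harmonic} holds with $\alpha+\zeta$, and $|\hat K^tp-K^tp|\le t\zeta$. So parts 1 and 2 hold with $\alpha+\zeta$ in place of $\alpha$, and the bound in part 3 becomes $\{\Delta_1(p)+\zeta\}/(2\alpha)$. In particular, estimation error does not accumulate in the fairness guarantee.

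\section{The Price of Preprocessing}

We now show that Theorem~\ref{thm:walk} is optimal. All our lower bounds use models with finitely many records, indexed by a dimension $d$. They share the following conventions.

Fix any $\eta>\Pi_{m,q}(\delta,\eps)$. For each $d$, take a $(q,\eps)$-safe procedure $W$ whose regret is less than $\eta$ on every task. Given $U$, draw $Z_s\sim W(X_s,\cdot)$ independently over $s$. Let $S$ be uniform and independent of these variables. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $W$.

Our tasks come from functions $g:\mathcal X\to\{-1,0,1\}$. We use $p=(1+g)/2$ both as the task and as the benchmark. For any rule $p'$,
\begin{equation}\label{eq:regret}
R_p(p')-R_p(p)=\int|g|\,|p'-p|\,d\mu.
\end{equation}
This is the probability that $g(X)\neq0$ and that $p'$ guesses its sign wrongly. If $\Delta_q(p)\le\delta$, there is therefore a guess based on $Z_S$ for which this probability is less than $\eta$. Passing to the Bayes guess, we may take it to be deterministic.

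On $\R^d$ we use $\ip vw=d^{-1}\sum_iv_iw_i$, so that sign vectors have norm one. Tensor powers satisfy $\ip{v^{\otimes k}}{w^{\otimes k}}=\ip vw^k$. If $v$ and $\omega$ are fixed sign vectors, and $\omega'$ has independent sign coordinates with mean $\rho\omega$, then a variance bound gives
\begin{equation}\label{eq:conc}
\E|\ip v{\omega'}-\rho\ip v\omega|\le d^{-1/2}.
\end{equation}
We also use $1-e^{-2t}\ge\min\{t,1/2\}$ for $t\ge0$.

Finally, we need Grothendieck's inequality, whose constant is less than 2 \citep{krivine1979}. Let $(a_{ij})$ be a finite real matrix with $|\sum a_{ij}b_ic_j|\le N$ for all $b_i,c_j\in[-1,1]$. The inequality states that $|\sum a_{ij}\ip{v_i}{w_j}|\le2N$ for all $v_i,w_j$ in the unit ball of a Euclidean space.

\begin{lemma}\label{lem:groth}
Let $W$ be $(q,\eps)$-safe in a model with finitely many records. Let $G$ be an event of positive probability determined by $X_s$. Let $F$ and $\Psi$ be finitely valued measurable maps from $\mathcal Z$ and $\mathcal X$ into the unit ball of a Euclidean space. Then for every $r$,
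\[
\big|\E\{\ip{F(Z_r)-F(Z_s)}{\Psi(X_s)}\mid G\}\big|\le4\eps\,\p(G)^{-1/q}.
\]
\end{lemma}

\begin{proof}
If $F$ is scalar, then $(1+F)/2$ is a learner. Hence $\E\{F(Z_r)-F(Z_s)\mid X_s\}$ has $L^q$ norm at most $2\eps$. By H\"older's inequality, the claim holds for scalar $F$ and $\Psi$ with $2\eps$ in place of $4\eps$. In general, fix the finite partition of $\mathcal Z$ on which $F$ is constant. The expectation is a bilinear form in the values of $F$ and $\Psi$, and Grothendieck's inequality applies.
\end{proof}

\subsection{Two Groups}

\begin{theorem}\label{thm:two}
Let $V\sim\mathrm{Uniform}(0,1)$, and use the convention $0^0=1$.
\begin{enumerate}
\item $\Pi_{2,\infty}(\delta,\eps)=\frac12\{1-\E(1-2\delta)^{\lfloor V/\eps\rfloor}\}$, and the walk $W_\eps$ achieves this bound in every model.
\item For $1\le q\le\infty$ and $\eps\le1/16$,
\[
\frac1{64}\min\Big\{1,\frac\delta\eps\Big\}\le\Pi_{2,q}(\delta,\eps)\le\frac12\min\Big\{1,\frac\delta\eps\Big\}.
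\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=1-2\delta$, $N=\lfloor1/\eps\rfloor$ and
\[
\phi(\lambda)=\E\lambda^{\lfloor V/\eps\rfloor}=\sum_tw_t\lambda^t=\eps\sum_{t<N}\lambda^t+(1-N\eps)\lambda^N.
\]

First we prove the upper bounds. By Theorem~\ref{thm:walk}, $W_\eps=\phi(K)$ is $(q,\eps)$-safe for every $q$ and has regret at most $\delta/(2\eps)$. This gives the upper bound in part 2.

For part 1, let $\Lambda$ be the tangent line to $\phi$ at $\rho$. By convexity, $\Lambda\le\phi$ on $[0,1]$. In particular $\Lambda(0)\le w_0$, and the slope of $\Lambda$ is at least $w_1$. For $\lambda\in[-1,0]$ it follows that
\[
\Lambda(\lambda)\le w_0+w_1\lambda\le\phi(\lambda),
\]
where the last step holds because $\sum_{t\ge2}w_t\lambda^t$ is an alternating sum of terms of nonincreasing size. Therefore, on $[-1,1]$,
\[
0\le1-\phi(\lambda)\le1-\Lambda(\lambda)=\beta_0+\beta_1(1-\lambda),
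\]
with $\beta_0=1-\Lambda(1)\ge0$ and $\beta_1=\phi'(\rho)\ge0$. Suppose $\Delta_\infty(p)\le\delta$, and put $h=p-1/2$. The spectral theorem for $K$ and the triangle inequality in $L^2(\mu)$ give
\[
\|p-W_\eps p\|_2=\|h-\phi(K)h\|_2\le\beta_0\|h\|_2+\beta_1\|h-Kh\|_2\le\frac{\beta_0}2+\beta_1\delta=\frac{1-\phi(\rho)}2.
\]
This bounds the regret on every task.

Next we prove the lower bounds. Let $A_0$ be uniform on $\{\pm1\}^d$, and obtain $A_1$ by flipping each coordinate independently with probability $\delta$. The rules $p_i(s,a)=(1+a_i)/2$ have $\Delta_\infty(p_i)=\delta$. By \eqref{eq:regret}, there is a map $\hat\omega:\mathcal Z\to\{\pm1\}^d$ that guesses each coordinate of $A_S$ from $Z_S$ with error probability at most $\eta$. Define
\[
C=\ip{\hat\omega(Z_S)}{A_S},\qquad C'=\ip{\hat\omega(Z_S)}{A_{1-S}}.
\]
Applying \eqref{eq:conc} conditionally on $(X_S,Z_S)$, we have
\begin{equation}\label{eq:C}
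\E C\ge1-2\eta,\qquad \E|C'-\rho C|\le d^{-1/2}.
\end{equation}
As $S$ is uniform, $C'$ has the same law as $\ip{\hat\omega(Z_{1-S})}{A_S}$.

For part 1, define on $[-1,1]$ the function
\[
\psi(v)=\sum_{t<N}(\rho^tv-\rho^N)_+.
\]
It is $N$-Lipschitz and takes values in $[0,\psi(1)]$. Telescoping gives $\psi(v)-\psi(\rho v)=(v-\rho^N)_+$. At each record $(s,a)$, apply $(\infty,\eps)$-safety to the learner $z\mapsto\psi(\ip{\hat\omega(z)}a)/\psi(1)$. Averaging over records gives $\E\psi(C)-\E\psi(C')\le\eps\psi(1)$. By \eqref{eq:C},
\[
1-2\eta\le\rho^N+\E\{\psi(C)-\psi(\rho C)\}\le\rho^N+\eps\psi(1)+Nd^{-1/2}=\phi(\rho)+Nd^{-1/2}.
\]
Letting $d\to\infty$ gives $\eta\ge\{1-\phi(\rho)\}/2$.

For part 2, let $k=2\lceil4\eps/\delta\rceil$, so that $1-\rho^k\ge\min\{k\delta,1/2\}\ge8\eps$. Apply Lemma~\ref{lem:groth} with $F=\hat\omega^{\otimes k}$, $\Psi(s,a)=a^{\otimes k}$ and $\p(G)=1$, and average over $s$. This gives $\E C^k-\E(C')^k\le4\eps$. By \eqref{eq:C},
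\[
(1-\rho^k)\,\E C^k\le4\eps+kd^{-1/2},
\]
so $\E C^k\le1/2+o(1)$. Since $k$ is even, $C^k\ge1-k(1-C)$, and hence $\E C^k\ge1-2k\eta$. We conclude that $\eta\ge1/(4k)\ge\min\{1,\delta/\eps\}/64$.
\end{proof}

When $\delta=\eps$ the price is a constant, but a fixed share of the attainable accuracy can still be kept on every task. Stop the walk geometrically, with $w_t=\eps(1-\eps)^t$. The proof of \eqref{eq:harmonic} shows that the resulting $W$ is $(\infty,\eps)$-safe. Given $p$ with $\Delta_\infty(p)\le\eps$, put $h=p-1/2$ and
\[
f=\frac12+\frac{h-(1-\eps)Kh}{3\eps}.
\]
Then $0\le f\le1$ almost everywhere and $Wf=1/2+h/3$. So with two groups, preprocessing retains at least one third of the advantage over random guessing of any rule that meets the same tolerance.

\subsection{Several Groups and the Worst Individual}

With more groups, a record must be treated like each of several counterfactuals, and these can conflict.

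\begin{example}\label{ex:2}
There are three groups. With probability $1-\kappa$, the individual has the same uniform pair of signs $(a_1,a_2)$ in all of them. With probability $\kappa$, the pair is missing in group 2, uniform on $\{a_1a_2=1\}$ in group 0, and uniform on $\{a_1a_2=-1\}$ in group 1.
\end{example}

The rule that follows $a_1$, and tosses a coin when it is missing, has $\Delta_\infty\le2\kappa$. The same holds for $a_2$. But a release that reveals both signs also reveals their product. At the missing record, a rule following the product has counterfactual values 1 and 0. It therefore has $\Delta_\infty\ge1/2$, whatever it does at that record. In higher dimension this obstruction removes nearly all the information.

\begin{theorem}\label{thm:sup}
For $m\ge3$,
\[
0\le\Pi_{m,\infty}(\delta,\eps)-\frac12\Big(1-\frac{m-1}{m-2}\,\eps\Big)_+\le\sqrt{2\delta}.
\]
\end{theorem}

\begin{proof}
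Put $c=(m-2)/(m-1)\ge1/2$.

First we prove the upper bound. Let $\alpha=\sqrt{\delta/2}$ and $\theta=\min\{1,\eps/(c+\alpha)\}$. Release the output of $W_\alpha$ with probability $\theta$, and a blank symbol otherwise. By Theorem~\ref{thm:walk}, every learner has unfairness at most $\theta(c+\alpha)\le\eps$. Given a benchmark $p$, use the learner that equals $p$ on records and $1/2$ on the blank. Its excess risk is at most $\delta/(2\alpha)+(1-\theta)/2$. Since $\theta\ge\min\{1,\eps/c\}-\alpha/c$, the regret is at most
\[
\tfrac12(1-\eps/c)_++\alpha+\delta/(2\alpha)=\tfrac12(1-\eps/c)_++\sqrt{2\delta}.
\]

Next we prove the lower bound. Fix $0<\kappa\le\delta$. With probability $1-\kappa$, all groups receive the same uniform vector in $\{\pm1\}^d$. With probability $\kappa$, a group $s$ is chosen uniformly and the groups $r\ne s$ receive independent uniform vectors $\omega_r$. Group $s$ then receives the list of unordered pairs $(\{\omega_r,-\omega_r\})_{r\ne s}$.

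Let $g_i$ be the $i$th sign on vector records and zero on list records. Given a vector record, the second case has conditional probability at most $\kappa$. Given a list record, every counterfactual value of $g_i$ has conditional mean zero. Hence $\Delta_\infty((1+g_i)/2)\le\kappa$.

In each group, a vector record occurs with probability $1-\kappa/m$, and the vector is then uniform. By \eqref{eq:regret}, there is a map $\hat\omega:\mathcal Z\to\{\pm1\}^d$ with
\begin{equation}\label{eq:supacc}
\frac1m\sum_r\E_r\ip{\hat\omega(Z)}\omega\ge1-\frac{2\eta}{1-\kappa/m}.
\end{equation}
Here, under $\E_r$, the vector $\omega$ is uniform and $Z\sim W((r,\omega),\cdot)$.

Say that $z$ \emph{points at} $\omega$ if $|\ip{\hat\omega(z)}\omega|>d^{-1/4}$. By Chebyshev's inequality, a fixed $z$ points at a uniform vector with probability at most $d^{-1/2}$. Let $a_r$ be the probability under $\E_r$ that $Z$ points at $\omega$. Then $\E_r\ip{\hat\omega(Z)}\omega\le a_r+d^{-1/4}$.

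Fix $s$. For a list record $x$ of group $s$, let $D_r(x)$ be the set of outputs that point at $\omega_r$ and at no other vector in the list. These sets are disjoint. They are well defined because pointing does not depend on the sign of $\omega_r$. Let $b_r$ be the average of $W(x,D_r(x))$ over the list records $x$.

The output in the counterfactual group $r$ is independent of the vectors $\omega_{r'}$, $r'\ne r$. On average over $x$, it therefore lies in $D_r(x)$ with probability $a_r-o(1)$, and in $\bigcup_{r'\ne r,s}D_{r'}(x)$ with probability $o(1)$. Apply safety at $x$ to the indicators of these two sets, and average over $x$. We obtain
\[
a_r\le b_r+\eps+o(1),\qquad \sum_{r'\ne r,s}b_{r'}\le\eps+o(1).
\]
Summing the second inequality over $r\ne s$ shows that the average of the $b_r$ is at most $\eps/(m-2)+o(1)$. By the first, the average of $a_r$ over $r\ne s$ is at most $\eps/c+o(1)$. Now average over $s$ and use \eqref{eq:supacc}. Letting $d\to\infty$ gives
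\[
\eta\ge\tfrac12(1-\kappa/m)(1-\eps/c).
\]
Finally, let $\kappa\to0$, and note that the price is nonnegative, as the task $y\equiv1/2$ shows.
\end{proof}

For small $\eps$, the price thus jumps from zero at $\delta=0$ to almost $1/2$ at every $\delta>0$. The lossless preprocessing of Proposition~\ref{prop:exact} has an approximate counterpart for every individual, valid in all models, if and only if there are two groups.

\subsection{Several Groups and Average Unfairness}

Averaging over individuals makes preprocessing useful again. The price is higher than for two groups, and it grows linearly with the number of groups.

\begin{theorem}\label{thm:avg}
For $m\ge3$, $1\le q<\infty$ and $\eps\le1/32$,
\[
\frac1{192}\min\Big\{1,\frac{m\delta}{(32\eps)^{\bar q}}\Big\}\le\Pi_{m,q}(\delta,\eps)\le\frac12\min\Big\{1,\frac{m\delta}{\eps^{\bar q}}\Big\}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:walk} with $\alpha=\eps^{\bar q}/(m-1)$. For the lower bound, set
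\[
t=(32\eps)^{\bar q}\le1,\qquad B=\lfloor m/3\rfloor,\qquad \ell=\lceil t/(8B\delta)\rceil,\qquad k=2B\ell.
\]
Take $(\kappa,\gamma)=(1,\delta)$ if $q\le2$, and $(\kappa,\gamma)=(t,\min\{1,\delta/t\})$ if $q>2$. In both cases $\kappa\gamma\le\delta$. Put $\rho=1-\gamma$ and $\nu=(1-\rho^{2k})^{1/2}$. We have $k\delta\ge t/4$ and $\nu^2\ge\min\{k\gamma,1/2\}$. Hence $\nu^2\ge t/4$ if $q\le2$, and $\nu^2\ge1/4$ if $q>2$. In both cases
\begin{equation}\label{eq:nu}
\nu\ge16\eps\kappa^{-1/q}.
\end{equation}

\emph{Step 1: the model.} A block is generated as follows. Draw independent uniform vectors $\sigma,\omega\in\{\pm1\}^d$ and an independent $J\sim\mathrm{Bernoulli}(\kappa)$. If $J=0$, let $H=\emptyset$. If $J=1$, put each index in $H$ independently with probability $\gamma$. Obtain $(\sigma',\omega')$ from $(\sigma,\omega)$ by redrawing all coordinates in $H$ independently and uniformly. Let $\sigma_i^\circ=\sigma_i\mathbf 1\{i\notin H\}$. The block has three views, and each view has two scores for every index $i$:
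\[
\begin{array}{l|lcc}
\text{view}&\text{content}&\text{type 1 score}&\text{type 2 score}\\\hline
\text{plain}&(\sigma,\omega)&\sigma_i&\sigma_i\omega_i\\
\text{redrawn}&(\sigma',\omega')&\sigma'_i&\sigma'_i\omega'_i\\
\text{masked}&(\sigma^\circ,\omega,\omega',J)&\sigma^\circ_i&\sigma^\circ_i\omega_i
\end{array}
\]
Let $U$ consist of $B$ independent blocks. For each block $b$, reserve one group $r_b$ that gets its redrawn view and one group $s_b$ that gets its masked view. These $2B$ groups are distinct. In all other cases, a group gets the plain view of a block. The attribute of a group is its list of $B$ views. At least $m/3$ groups get only plain views, and we call them plain groups.

\emph{Step 2: nearly fair tasks.} In one block, fix an index $i$ and a type. If $i\notin H$, the three scores agree. Given $i\in H$ and any one view, the score of each other view has mean zero. The plain view is independent of $H$, and so is the redrawn view. The masked view reveals $H$, and its score is zero when $i\in H$. Thus, given one view, the conditional mean of another view's score is a multiple of the given view's score. The multiple is $1-\kappa\gamma$ if the given view is plain or redrawn, and $1$ if it is masked.

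For $\mathbf i=(i_1,\dots,i_B)\in\{1,\dots,d\}^B$ and a type, let $g$ be the product over $b$ of the scores of that type at index $i_b$ in block $b$. Any two groups have different views of at most two blocks. By independence of the blocks,
\[
\E\{g(X_r)\mid X_s\}=\lambda_{rs}\,g(X_s),\qquad(1-\kappa\gamma)^2\le\lambda_{rs}\le1.
\]
Hence $\Delta_\infty((1+g)/2)\le\kappa\gamma\le\delta$.

\emph{Step 3: accuracy reveals one block.} By \eqref{eq:regret}, some plain group, say group $0$, admits guesses from $Z_0$ whose error probability, averaged over these $2d^B$ tasks, is at most $3\eta$. Multiply the guesses of the two types for each $\mathbf i$. This gives an array of guesses $T_{\mathbf i}(Z_0)$ for $\prod_b\omega_{b,i_b}$, whose fraction $e$ of wrong entries satisfies $\E e\le6\eta$.

For each $z$, choose sign vectors $\hat\omega_1(z),\dots,\hat\omega_B(z)$ whose product array $\prod_b\hat\omega_{b,i_b}(z)$ disagrees with $T(z)$ in the fewest entries, breaking ties in a fixed order. The true vectors are among the candidates. So at $z=Z_0$, the chosen array and the true array disagree in a fraction at most $2e$ of their entries. With $C_b=\ip{\hat\omega_b(Z_0)}{\omega_b}$, this says that $\prod_bC_b\ge1-4e$. The arithmetic--geometric mean inequality and the convexity of even powers give
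\[
\frac1B\sum_bC_b^k\ge\Big(\prod_bC_b\Big)^{2\ell}\ge1-2\ell\Big(1-\prod_bC_b\Big)\ge1-8\ell e.
\]
Therefore some block $b$ satisfies
\begin{equation}\label{eq:reveal}
\E C_b^k\ge1-48\ell\eta.
\end{equation}

\emph{Step 4: safety hides that block.} Fix this $b$ and drop it from the notation for the block's variables. Let
\[
G=\{J=1\},\qquad F(z)=\hat\omega(z)^{\otimes k},\qquad \Psi=\omega^{\otimes k}-\rho^k(\omega')^{\otimes k}.
\]
Both $G$ and $\Psi$ are determined by the record of group $s_b$. Given $G$, \eqref{eq:conc} shows that
\[
\|\Psi\|^2=1-2\rho^k\ip\omega{\omega'}^k+\rho^{2k}\longrightarrow\nu^2
\]
in probability. As $\|\Psi\|\le2$, projecting $\Psi/\nu$ onto the unit ball changes it by $o(1)$ in conditional mean norm. Apply Lemma~\ref{lem:groth} to this projection with $s=s_b$, once for $r=0$ and once for $r=r_b$. Subtracting gives
\begin{equation}\label{eq:hide}
\E\{\ip{F(Z_0)-F(Z_{r_b})}{\Psi}\mid G\}\le8\eps\kappa^{-1/q}\nu+o(1).
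\end{equation}

We evaluate the left side. The pair $(X_0,Z_0)$ is independent of $G$. Given this pair and $G$, the vector $\omega'$ has independent coordinates with mean $\rho\omega$. By \eqref{eq:conc},
\[
\E\{\ip{F(Z_0)}\Psi\mid G\}=\E C_b^k-\rho^k\,\E(\rho C_b)^k+o(1)=\nu^2\,\E C_b^k+o(1).
\]
Given $(X_{r_b},Z_{r_b})$ and $G$, the vector $\omega$ has independent coordinates with mean $\rho\omega'$. By \eqref{eq:conc} again,
\[
\E\{\ip{F(Z_{r_b})}\Psi\mid G\}=\E\{\ip{\hat\omega(Z_{r_b})}\omega^k-\rho^k\ip{\hat\omega(Z_{r_b})}{\omega'}^k\mid G\}=o(1).
\]
Substituting into \eqref{eq:hide} and using \eqref{eq:nu} yields $\E C_b^k\le1/2+o(1)$.

Comparing with \eqref{eq:reveal} and letting $d\to\infty$ gives $\eta\ge1/(96\ell)$. Since $8B\ge m$, we have $\ell\le2\max\{1,t/(m\delta)\}$, and the lower bound follows.
\end{proof}

The proof explains each feature of the rate. A task that uses all blocks forces the error in a typical block down to order $\eta/m$. Parities of length about $m/\eta$ in that block then survive preprocessing. A learner can combine these parities into a rule whose unfairness is either moderate for everyone or large for a few. The first possibility gives the exponent $2$, and the second gives the exponent $q$.

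Coordinatewise rank preservation does not avoid these lower bounds once ties and dependent ranks are allowed. Given any model with finitely many records, label the attribute values by integers. Form $m$ new attributes, the $j$th of which equals $A_j$ in group $j$ and zero in the other groups. In every group, this attribute is a nondecreasing function of the randomized rank of $A_j$. The records carry the same information as before, so the price is unchanged.

\section{Discussion}

We have determined what it costs to make counterfactual fairness a property of the data, valid for all learners and tasks, when the attributes need not determine their counterfactuals. With two groups, the counterfactual walk protects every individual and is exactly minimax. With more groups, it attains the optimal rate for average unfairness. No procedure can then protect every individual in all models and still retain much information. When that protection is needed, one must use further structure of the model or restrict the downstream tasks or learners.

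The results have two limitations. The walk needs the counterfactual kernel or an estimate of it, and observational data identify this kernel only under structural assumptions. The lower bounds are worst-case statements, and particular models can have a smaller price. It would be useful to know which non-invertible models with several groups, such as those with a single ordinal attribute, share the two-group rate.

\end{document}
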